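\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{C^*_{max}}
\newcommand{\pmax}{p_{max}}
\newcommand{\E}{\mathbb{E}}

\newenvironment{alg}[1]
 {\par\medskip\noindent\begin{minipage}{\textwidth}
  \hrule\smallskip\textbf{Algorithm} #1\par\smallskip\hrule\smallskip}
 {\par\smallskip\hrule\end{minipage}\par\medskip}

\title{A Short Proof of the Fu--Huo--Zhao Theorem on Sublinear
Approximation for Bounded-Depth Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ jobs on $m$ identical machines, where the precedence graph has
depth at most $h$ and the longest $\alpha n$ jobs are within a factor $c$ of one
another. Fu, Huo and Zhao showed that, if
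$m\le\frac{\alpha n\epsilon}{20c^2h}$, uniform sampling estimates the optimal
makespan within a factor $1\pm\epsilon$, with probability $\frac9{10}$, in time
$\widetilde O(\frac{c^4h^2m^2}{\alpha^3\epsilon^6})$. We give a short,
self-contained proof of a stronger statement: if
$m\le\frac{\alpha n\epsilon}{2ch}$, time $O(\frac{c}{\alpha\epsilon^2})$ is
enough. The proof has two steps. The optimal makespan is close to the average
machine load, and by Chebyshev's inequality a sample mean estimates that load.
The same two steps verify the original algorithm with its original parameters.
They also give a streaming algorithm that stores one sum, and sketches of
near-optimal schedules, under bounds on $m$ that are less restrictive than those
of Fu, Huo and Zhao.
\end{abstract}

\section{Introduction}

A planner may need to know how long a workload will take even when the list of
jobs is too long to store or to read. Two models of computation address this
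need. A streaming algorithm reads the whole list but remembers little of it. A
sublinear time algorithm looks at only a few entries, usually chosen at random.
Fu, Huo and Zhao~\cite{fhz23} brought both models to scheduling with precedence
constraints, and the purpose of this paper is to simplify their analysis.

An instance has $m$ identical machines and jobs $1,\dots,n$ with positive integer
processing times $p_j$, the largest of which is $\pmax$. The jobs are the vertices
of a directed acyclic graph, in which an arc $\langle i,j\rangle$ forces $j$ to
wait for the completion of $i$. Each job runs without interruption on one machine,
and each machine runs one job at a time. We write $\opt$ for the optimal makespan,
the earliest time by which all jobs can be completed. The depth $dp_j$ is the
largest number of vertices on a path that ends at $j$.

In 1966, Graham~\cite{graham66} proved that list scheduling comes within a factor
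$2-\frac1m$ of the optimum. His argument bounds the makespan by the average
machine load plus the length of a longest chain. In 1978, Lenstra and Rinnooy
Kan~\cite{lk78} gave a reduction that makes any ratio below $\frac43$ NP-hard to
achieve, already for unit jobs and depth three. In 1984, Dolev and
Warmuth~\cite{dw84} solved the case of unit jobs in polynomial time when both the
depth and $m$ are fixed.

In 2023, Fu, Huo and Zhao~\cite{fhz23} studied the problem
$P\mid prec,\,dp_j\le h,\,p_{[n]}\le c\cdot p_{[(1-\alpha)n]}\mid C_{max}$, where
$p_{[i]}$ is the $i$-th smallest processing time, $c\ge1$ and $0<\alpha\le1$. We
use only the following two properties of its inputs, and call any input that has
them an \emph{$(h,c,\alpha)$-instance}:
\[
 dp_j\le h\ \text{ for every job }j,
 \qquad
 p_j\ge \pmax/c\ \text{ for at least }\alpha n\text{ jobs }j .
\]
The case $\alpha=1$ is their other problem,
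$P\mid prec,\,dp_j\le h,\,\pmax\le c\cdot p_{min}\mid C_{max}$. As
in~\cite{fhz23}, a \emph{randomized $(1+\epsilon)$-approximation scheme}, for
$0<\epsilon<1$, returns a number in $[(1-\epsilon)\opt,(1+\epsilon)\opt]$ with
probability at least $\frac9{10}$. Their main theorem
\cite[Section~4.2]{fhz23} provides such a scheme for
$m\le\frac{\alpha n\epsilon}{20c^2h}$, with running time
\begin{equation}\label{eq:oldtime}
 O\Bigl(\tfrac{c^4h^2m^2}{\alpha^3\epsilon^6}\,
 \log^2\bigl(\tfrac{cn}{\epsilon}\bigr)\,
 \log\bigl(\tfrac h\epsilon\log\tfrac{cn}{\epsilon}\bigr)\Bigr).
\end{equation}
Their proof estimates $\pmax$, groups the jobs by depth and rounded length, and
applies Chernoff bounds to every group. It then compares the optimal makespans of
the input and of three auxiliary instances.

In 2026, the same authors~\cite{fhz26} treated independent jobs of arbitrary
lengths, again by geometric grouping, in the different model of weighted sampling.
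That paper also describes two 2025 publications of theirs on uniform sampling, one
for chains and one covering bounded depth. We have not seen those two texts, and
our comparisons are with~\cite{fhz23}.

\subsection{New Contributions}

Our observation is that, under the hypotheses of~\cite{fhz23}, one only needs to
know the average load
\[
 L=\frac1m\sum_{j=1}^n p_j .
\]
Estimating $L$ directly removes the rounding, the groups, the estimate of $\pmax$,
the Chernoff bounds and the auxiliary instances. For $(h,c,\alpha)$-instances we
obtain the following.

\begin{enumerate}
\item If $m\le\frac{\alpha n\epsilon}{2ch}$, a scaled sample mean is a randomized
$(1+\epsilon)$-approximation scheme with running time
$O(\frac{c}{\alpha\epsilon^2})$ (Theorem~\ref{thm:main}). This is the main theorem
of~\cite{fhz23} with $10c$ times as many machines allowed, and with no dependence
of the running time on $n$, $m$ or $h$.

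\item The theorem in~\cite{fhz23} is phrased for one particular algorithm. We prove
that form too, with the original bound on $m$ and the running
time~\eqref{eq:oldtime} (Theorem~\ref{thm:original}).

\item If $m\le\frac{\alpha n\epsilon}{ch}$, one pass and $O(1)$ words give a
$(1+\epsilon)$-approximation of $\opt$, even if the depths are unknown
(Theorem~\ref{thm:stream}). This replaces the streaming algorithms
of~\cite{fhz23}, which allow fewer machines and use $O(n)$ words when the depths
are unknown.

\item If the jobs come with their depths, a sketch of a schedule with makespan at
most $(1+\epsilon)\opt$ can be found in one pass and $O(h)$ words for
$m\le\frac{\alpha n\epsilon}{ch}$ (Theorem~\ref{thm:streamsketch}). For
$m\le\frac{\alpha n\epsilon}{5ch}$, sampling finds one with probability at least
$\frac9{10}$ in time $O(\frac{ch^2}{\alpha\epsilon^2})$
(Theorem~\ref{thm:samplesketch}).
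\end{enumerate}

The tools are not new. The bound~\eqref{eq:graham} below follows from Graham's
argument. The depth-by-depth schedule, the notion of a sketch of a schedule and
the procedure that fills it are from~\cite{fhz23}, where
inequality~\eqref{eq:pmax} also appears with $\opt$ in place of $L$. Bounding the
variance of a nonnegative variable by its maximum times its mean is standard in
Monte Carlo estimation; see Dagum, Karp, Luby and Ross~\cite{dklr00}. Fu, Li and
Peng~\cite{flp12} also studied the estimation of a sum of bounded numbers from
uniform samples. Our contribution is to show that these tools suffice. We prove
everything we use except Chebyshev's inequality and the union bound.

Throughout, an arithmetic operation takes unit time, and a word holds one number,
such as a sum of processing times. The sampling algorithms know $n$ and draw a
uniformly random job in unit time, independently and with replacement. Logarithms
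inside $O(\cdot)$ are read as at least $1$.

Section~\ref{sec:bounds} compares $\opt$ with $L$. Section~\ref{sec:stream} treats
streaming, Section~\ref{sec:sample} treats sampling, and Section~\ref{sec:concl}
concludes. The proof of the main theorem consists of Sections~\ref{sec:bounds}
and~\ref{sec:main}.

\section{Bounds on the Optimal Makespan}\label{sec:bounds}

In an $(h,c,\alpha)$-instance the total processing time $mL$ is at least
$\alpha n\cdot\pmax/c$. Hence
\begin{equation}\label{eq:pmax}
 \pmax\le\frac{cm}{\alpha n}\,L .
\end{equation}
Let $L_d=\frac1m\sum_{j:\,dp_j=d}p_j$, so that $L=L_1+\dots+L_h$.

\begin{lemma}\label{lem:fit}
Let $t_0=0$ and $t_d-t_{d-1}\ge L_d+\pmax$ for $1\le d\le h$. Then some feasible
schedule runs the jobs of depth $d$ within $[t_{d-1},t_d)$, for every $d$. In
particular,
\begin{equation}\label{eq:graham}
 L\le\opt\le L+h\,\pmax .
\end{equation}
\end{lemma}

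\begin{proof}
Take the jobs of depth $d$ in any order, and run them back to back on machine $1$
from time $t_{d-1}$. Whenever a job would end after $t_d$, move to the next machine
and continue there, starting with this job at time $t_{d-1}$. We leave a machine
only when it holds more than $t_d-t_{d-1}-\pmax\ge L_d$ units of work of depth $d$.
There are only $mL_d$ such units, so we never leave machine $m$. Every arc leads to
a greater depth, so the schedule is feasible.

Taking $t_d-t_{d-1}=L_d+\pmax$ gives the upper bound in~\eqref{eq:graham}. The
lower bound holds because in every schedule some machine has load at least $L$.
\end{proof}

\section{Streaming Algorithms}\label{sec:stream}

\subsection{A Streaming Approximation Scheme}

\begin{alg}{Streaming-Sum}
Input: $m$, $\epsilon$, and a stream that contains each job once

Output: an estimate of $\opt$
\begin{enumerate}\itemsep0pt
\item Add up the processing times, ignoring everything else in the stream.
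\item Divide the sum by $m$ to get $L$, and return $A=(1+\epsilon)L$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:stream}
Let $\epsilon>0$. On an $(h,c,\alpha)$-instance with
$m\le\frac{\alpha n\epsilon}{ch}$, Streaming-Sum returns $A$ with
$\opt\le A\le(1+\epsilon)\opt$. It uses one pass, $O(1)$ words, $O(1)$ time per
stream item and $O(1)$ time to answer.
\end{theorem}

\begin{proof}
By~\eqref{eq:pmax}, $h\,\pmax\le\epsilon L$. So~\eqref{eq:graham} gives
$\opt\le(1+\epsilon)L\le(1+\epsilon)\opt$. The algorithm maintains a single sum.
\end{proof}

\subsection{The Sketch of the Schedule}

Following~\cite{fhz23}, a \emph{sketch of a schedule} is a list of times
$t_1,\dots,t_h$, with $t_0=0$, that reserves $[t_{d-1},t_d)$ for the jobs of depth
$d$. We call it \emph{valid} if it satisfies the hypothesis of
Lemma~\ref{lem:fit}. The procedure in the proof of that lemma is the algorithm
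SketchToSchedule of~\cite{fhz23}. It needs only a current machine and a current
time for each depth. So one further pass over the pairs $(p_j,dp_j)$ turns a valid
sketch into a feasible schedule of makespan at most $t_h$, using $O(h)$ words and
$O(1)$ time per job.

\begin{theorem}\label{thm:streamsketch}
Let $\epsilon>0$. On an $(h,c,\alpha)$-instance with
$m\le\frac{\alpha n\epsilon}{ch}$, a valid sketch with $t_h\le(1+\epsilon)\opt$ can
be computed in one pass, with $O(1)$ time per stream item and $O(h)$ time to
answer. The space is $O(h)$ words if the stream lists the pairs $(p_j,dp_j)$. It is
$O(n)$ words if the stream lists the pairs $(j,p_j)$ and then the arcs in
topological order, that is, with the arcs entering a job before those leaving it.
\end{theorem}

\begin{proof}
We may take $h$ to be the largest depth that occurs. Maintain $\pmax$ and the sums
$L_d$, and output $t_d=t_{d-1}+L_d+\pmax$. This sketch is valid, and
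$t_h=L+h\,\pmax\le(1+\epsilon)\opt$ by~\eqref{eq:pmax} and~\eqref{eq:graham}.

For the second kind of stream, store each $p_j$ with a tentative depth $dp_j=1$. On
reading $\langle i,j\rangle$, replace $dp_j$ by $\max\{dp_j,dp_i+1\}$ and move
$p_j/m$ to the sum for the new depth. By induction along the stream, $dp_i$ is
already correct at that moment, so all depths are correct at the end.
\end{proof}

\section{Randomized Sublinear Time Algorithms}\label{sec:sample}

\subsection{A Sublinear Time Approximation Scheme}\label{sec:main}

\begin{alg}{Sample-Mean}
Input: $n$, $m$, $c$, $\alpha$, $\epsilon$, and access to random jobs

Output: an estimate of $\opt$
\begin{enumerate}\itemsep0pt
\item Draw $n'=\bigl\lceil\frac{40c}{\alpha\epsilon^2}\bigr\rceil$ jobs
$j_1,\dots,j_{n'}$.
\item Return $\hat L=\frac{n}{mn'}\,(p_{j_1}+\dots+p_{j_{n'}})$.
\end{enumerate}
\end{alg}

We use the notation $\hat L$ for any sample size $n'$.

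\begin{lemma}\label{lem:mean}
On an $(h,c,\alpha)$-instance, for every $n'\ge1$ and $\delta>0$,
\[
 \Pr\bigl(|\hat L-L|>\delta L\bigr)\le\frac{c}{\alpha\delta^2n'} .
\]
\end{lemma}

\begin{proof}
The number $\hat L$ is the average of $n'$ independent copies of $X=\frac nm p_j$,
where $j$ is a uniformly random job. We have $\E X=L$, and
$0\le X\le\frac c\alpha L$ by~\eqref{eq:pmax}. Hence
$\operatorname{Var}X\le\E X^2\le\frac c\alpha L^2$, so
$\operatorname{Var}\hat L\le\frac{c}{\alpha n'}L^2$. Now apply Chebyshev's
inequality.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\epsilon<1$. For $(h,c,\alpha)$-instances with
$m\le\frac{\alpha n\epsilon}{2ch}$, Sample-Mean is a randomized
$(1+\epsilon)$-approximation scheme with running time
$O(\frac{c}{\alpha\epsilon^2})$.
\end{theorem}

\begin{proof}
The running time is $O(n')$. By~\eqref{eq:graham} and~\eqref{eq:pmax},
$0\le\opt-L\le h\,\pmax\le\frac\epsilon2L$. By Lemma~\ref{lem:mean},
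$|\hat L-L|\le\frac\epsilon2L$ with probability at least $\frac9{10}$. In that case
$|\hat L-\opt|\le\epsilon L\le\epsilon\,\opt$.
\end{proof}

The corollaries on sublinear time in~\cite{fhz23} are stated for $m=o(\sqrt n)$ and
for $\alpha=n^{-\phi}$ with $\phi<\frac13$. Substituting $\alpha=n^{-\phi}$ in
Theorem~\ref{thm:main} gives a wider range.

\begin{corollary}
Fix $c\ge1$, $0<\epsilon<1$ and $0\le\phi<1$. For $(h,c,n^{-\phi})$-instances with
$m\le\frac{\epsilon n^{1-\phi}}{2ch}$, Sample-Mean is a randomized
$(1+\epsilon)$-approximation scheme with running time $O(n^\phi)$.
\end{corollary}

\subsection{The Algorithm of Fu, Huo and Zhao}

The two lemmas also explain why the original algorithm works: its output is a small
perturbation of $\hat L$. We restate it in an equivalent form. Its parameters are
\[
 \delta=\frac{\epsilon}{20},\quad
 k=\Bigl\lfloor\log_{1+\delta}\frac{cn}{\delta}\Bigr\rfloor,\quad
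 \gamma=\frac1{10hk},\quad
 q=\frac{5\alpha\delta}{2c^2hkm},\quad
 n'=\Bigl\lceil\frac{3\ln(2/\gamma)}{\alpha\delta^2q^2}\Bigr\rceil,\quad
 n_0=\Bigl\lceil\frac{\ln\gamma}{\ln(1-\alpha)}\Bigr\rceil,
\]
with $n_0=1$ if $\alpha=1$. (Our $q$ is called $p$ in~\cite{fhz23}.) As in that
paper, finding the group of a sample is charged unit time.

\begin{alg}{Randomized-Algorithm2 of~\cite{fhz23}}
Input: $n$, $m$, $c$, $h$, $\alpha$, $\epsilon$, and access to random pairs
$(p_j,dp_j)$

Output: an estimate of $\opt$
\begin{enumerate}\itemsep0pt
\item Let $w_0$ be the largest processing time among $n_0$ samples. Draw $n'$ new
samples.
\item Discard the samples with $p_j\le\delta w_0/n$.
\item Group the others by $(dp_j,u)$, where $u=\lfloor\log_{1+\delta}p_j\rfloor$.
Discard each group that has at most $2qn'$ samples or has $(1+\delta)^u>cw_0$.
\item Round each remaining processing time to $\min\{(1+\delta)^{u+1},cw_0\}$. Let
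$\hat A_d$ be $\frac{n}{mn'}$ times the sum of the rounded times of depth $d$.
\item Return $\hat A=\sum_{d=1}^h(\lfloor\hat A_d\rfloor+cw_0)$.
\end{enumerate}
\end{alg}

\begin{theorem}[Fu, Huo and Zhao~\cite{fhz23}]\label{thm:original}
Let $0<\epsilon<1$. For $(h,c,\alpha)$-instances with
$m\le\frac{\alpha n\epsilon}{20c^2h}$, the algorithm above is a randomized
$(1+\epsilon)$-approximation scheme with running time~\eqref{eq:oldtime}.
\end{theorem}

\begin{proof}
With a table of $O(hk)$ counters the time is $O(n_0+n'+hk)=O(n')$. This
is~\eqref{eq:oldtime}, because $k=O(\frac1\epsilon\log\frac{cn}\epsilon)$.

Note that $k\ge2$ and $q\le\frac1{8c}$. Hence $\gamma\le\frac1{20}$ and
$n'\ge\frac{20c}{\alpha\delta^2}$. The event $w_0<\pmax/c$ has probability at most
$(1-\alpha)^{n_0}\le\gamma$. Let $\hat L$ be formed from all $n'$ new samples. By
Lemma~\ref{lem:mean}, with probability at least $\frac9{10}$ we have both
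\[
 \pmax\le cw_0\qquad\text{and}\qquad|\hat L-L|\le\delta L .
\]
Assume this from now on. By~\eqref{eq:pmax} we also have
$hcw_0\le hc\,\pmax\le\delta L$. Steps 2--5 turn $\hat L$ into $\hat A$, and we
bound the effect of each.
\begin{itemize}
\item Step 2 subtracts at most $\frac nm\cdot\frac{\delta w_0}{n}\le\delta L$.
\item The remaining times lie in $(\delta w_0/n,\,cw_0]$. So there are at most
$h(k+2)\le2hk$ groups, and none has $(1+\delta)^u>cw_0$. By~\eqref{eq:pmax}, Step 3
subtracts at most
$2hk\cdot2q\cdot\frac nm\pmax\le4hkq\,\frac c\alpha L\le10\delta L$.
\item Step 4 multiplies each time by a factor in $[1,1+\delta]$, so it adds at most
$\delta\hat L\le2\delta L$.
\item Since $cw_0\ge1$, Step 5 adds between $0$ and $hcw_0\le\delta L$.
\end{itemize}
Thus $|\hat A-\hat L|\le11\delta L$. By~\eqref{eq:graham},
$0\le\opt-L\le\delta L$. Therefore
$|\hat A-\opt|\le13\delta L\le\epsilon\,\opt$.
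\end{proof}

\subsection{The Estimated Sketch of the Schedule}

To obtain a sketch from a sample, we estimate the load of each depth and lengthen
every interval slightly.

\begin{theorem}\label{thm:samplesketch}
Let $0<\epsilon<1$, and consider an $(h,c,\alpha)$-instance with known parameters
and $m\le\frac{\alpha n\epsilon}{5ch}$. From random pairs $(p_j,dp_j)$ one can
compute, in time $O(\frac{ch^2}{\alpha\epsilon^2})$, a sketch that with probability
at least $\frac9{10}$ is valid and has $t_h\le(1+\epsilon)\opt$.
\end{theorem}

\begin{proof}
Let $\delta=\epsilon/5$ and draw
$n'=\bigl\lceil\frac{10ch^2}{\alpha\delta^2}\bigr\rceil$ samples. Let $\hat L_d$ be
the contribution to $\hat L$ of the samples of depth $d$, and output
\[
 t_d=t_{d-1}+\hat L_d+\frac{3\delta\hat L}{h}\qquad(1\le d\le h).
\]
This takes time $O(n'+h)=O(n')$.

Repeat the proof of Lemma~\ref{lem:mean} with $X$ set to $0$ when $dp_j\ne d$. It
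gives $\E\hat L_d=L_d$ and
$\operatorname{Var}\hat L_d\le\frac{c}{\alpha n'}LL_d$. By Chebyshev's inequality,
\[
 \sum_{d=1}^h\Pr\Bigl(|\hat L_d-L_d|>\frac{\delta L}{h}\Bigr)
 \le\frac{ch^2}{\alpha\delta^2n'}\sum_{d=1}^h\frac{L_d}{L}\le\frac1{10}.
\]
Suppose that none of these $h$ events occurs. Then $|\hat L-L|\le\delta L$, and so
$3\hat L\ge2L$. Since $\pmax\le\delta L/h$ by~\eqref{eq:pmax},
\[
 t_d-t_{d-1}\ge L_d-\frac{\delta L}{h}+\frac{2\delta L}{h}\ge L_d+\pmax ,
\]
and the sketch is valid. Finally,
$t_h=(1+3\delta)\hat L\le(1+3\delta)(1+\delta)L\le(1+5\delta)L
\le(1+\epsilon)\opt$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The theorem of Fu, Huo and Zhao rests on inequality~\eqref{eq:pmax}, which says
that no job is longer than $c/\alpha$ times the average job. Together with the
bound on $m$, it makes the optimal makespan nearly equal to the average load. It
also bounds the variance of a random processing time, so a small sample estimates
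that load. Theorems~\ref{thm:stream}, \ref{thm:streamsketch}, \ref{thm:main}
and~\ref{thm:samplesketch} use the assumption on the longest $\alpha n$ jobs only
through~\eqref{eq:pmax}. With the same bounds on $m$, they therefore hold for all
instances of depth at most $h$ that satisfy this one inequality.

\begin{thebibliography}{9}

\bibitem{dklr00}
P.~Dagum, R.~Karp, M.~Luby and S.~Ross.
An optimal algorithm for Monte Carlo estimation.
\emph{SIAM Journal on Computing} 29(5):1484--1496, 2000.

\bibitem{dw84}
D.~Dolev and M.~K. Warmuth.
Scheduling precedence graphs of bounded height.
\emph{Journal of Algorithms} 5(1):48--59, 1984.

\bibitem{fhz23}
B.~Fu, Y.~Huo and H.~Zhao.
Sublinear approximation schemes for scheduling precedence graphs of bounded depth.
arXiv:2302.00133, 2023.

\bibitem{fhz26}
B.~Fu, Y.~Huo and H.~Zhao.
Minimizing makespan in sublinear time via weighted random sampling.
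arXiv:2602.04059, 2026.

\bibitem{flp12}
B.~Fu, W.~Li and Z.~Peng.
Sublinear time approximate sum via uniform random sampling.
arXiv:1202.6598, 2012.

\bibitem{graham66}
R.~L. Graham.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal} 45(9):1563--1581, 1966.

\bibitem{lk78}
J.~K. Lenstra and A.~H.~G. Rinnooy Kan.
Complexity of scheduling under precedence constraints.
\emph{Operations Research} 26(1):22--35, 1978.

\end{thebibliography}

\end{document}
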